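\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,times}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{A Spectral Characterization of Resistor Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Pan proved that if a graph with bounded weight ratio has security index $\theta(G)$ close to $1$, then its Laplacian has many small eigenvalues. Here we replace this necessary condition by a necessary and sufficient one. We define the \emph{spectral deficit} $\Lambda_\beta(G)$ from the eigenvalues of a Laplacian perturbed by diagonal potentials. We show that for every connected weighted graph and every $\beta>0$,
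$$\frac{\beta}{1+\beta}\Lambda_\beta(G)\le 1-\theta(G)\le\sqrt{\tfrac83\Lambda_\beta(G)}+\beta\Lambda_\beta(G).$$
The constant $8/3$ is optimal for weighted graphs. The potentials cannot be omitted: there are connected simple graphs with equal degree sequences and equal spectra whose security indices tend to $1$ and to $0$. Finally, we sharpen the theorem of Li and Pan itself. If $G$ has $m$ edges, bounded weight ratio and $\theta(G)\ge1-\eta$, then $\lambda_k\le\eta+o(1)$ for some $k\ge m^{(1-\eta)/(1+\eta)-o(1)}$. Both the eigenvalue bound and the exponent are optimal.
\end{abstract}

\section{Introduction}

The Shannon entropy of the stationary distribution $\pi$ of a graph,
$$\cH^1(G)=-\sum_v\pi_v\ln\pi_v,$$
depends only on the degrees. To account for the edges, Li and Pan \cite{LP16} introduced the two-dimensional structure entropy $\cH^2(G)$. It is the cost of describing a step of the random walk when the vertices are optimally grouped into modules, and a module is named only when the walk enters it. The saving $\cR(G)=\cH^1(G)-\cH^2(G)$ is the \emph{resistance} of $G$, and $\theta(G)=\cR(G)/\cH^1(G)$ is its \emph{security index} \cite{LHLP,LP18}. Graphs with a large index are called \emph{resistor graphs}. They were proposed as a model of networks that confine a spreading virus.

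Which graphs are resistor graphs? The algebraic answer of Li and Pan \cite[Theorem 9.2]{LP18} concerns the eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of the normalized Laplacian. Suppose that $G$ has $m$ edges, bounded weight ratio and $\theta(G)\ge1-\eta$. Then for every $\phi>\eta$ there is a large $k$ with $\lambda_k\le2\phi$. The guaranteed value of $k$ is at most of order $m^{1-3\eta}$. They prove no converse, and they ask how the distribution of the eigenvalues is related to security.

Much is known about the sets that small eigenvalues produce. Improving on Lee, Oveis Gharan and Trevisan \cite{LGT}, Y. Li \cite{Li26} recently obtained $k$ disjoint sets of conductance $O(\sqrt{\lambda_k\log(k+1)})$. For polynomially large $k$, the random walk method of Arora, Barak and Steurer \cite{ABS} avoids the logarithm. In the form due to Steurer and to O'Donnell and Witmer \cite{OW}, it gives for each $A\ge3$ a set of measure at most $16k^{-1+1/A}$ and conductance at most $2\sqrt{A\lambda_k\log_kn}$. However, all these sets may lie in a negligible part of the graph, while a security index near $1$ requires good modules almost everywhere. We show that this obstacle is real: no condition on the spectrum characterizes resistor graphs (Theorem \ref{thm:cospectral}).

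Our remedy is to let an adversary add a diagonal matrix of mean zero to the Laplacian. If the small eigenvalues come from a small part of the graph, the adversary removes them by raising the diagonal there. We prove that a graph has security index near $1$ exactly when no such attack succeeds. The quantitative statement is a two-sided Cheeger inequality for arbitrary weights (Theorem \ref{thm:main}), and its leading constant is optimal (Theorem \ref{thm:sharp}). We also find the optimal form of the implication of Li and Pan (Theorems \ref{thm:eigen} and \ref{thm:eigensharp}).

The proof uses several known ideas. The heat kernel is used as in \cite{ABS,OW}. The duality between potentials and prescribed densities comes from density functional theory \cite{Mermin}. Rounding by correlated sampling, analyzed through the Hellinger distance, appears in \cite{BHHRRS}. We use the exponential clock coupling \cite{MJ,AS}; see \cite{HRT} for another use of couplings to partition graphs. The new steps are an entropy inequality for the heat kernel at the optimal potential (Lemma \ref{lem:heat}), a sharp estimate for the coupling (Lemma \ref{lem:clock}), and the matching examples.

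Section \ref{sec:def} contains the definitions. Section \ref{sec:main} proves the characterization, and Section \ref{sec:sharp} the optimality of its constant. Section \ref{sec:cospectral} constructs the cospectral graphs. Section \ref{sec:eigen} treats the unperturbed eigenvalues, and Section \ref{sec:con} concludes. The appendices contain the standard tools and one analytic lemma.

\section{Structure Entropy and Spectral Deficit}\label{sec:def}

Throughout, $G=(V,E)$ is a connected graph with $n\ge2$ vertices, $m$ edges, positive edge weights and no loops. Its \emph{weight ratio} is the largest edge weight divided by the smallest. Logarithms are natural; the base does not affect $\theta(G)$.

Let $w(u,v)$ be the weight of $uv$ divided by the volume of $G$. This is a symmetric probability distribution on ordered pairs, and all sums over pairs below are over ordered pairs. Put
$$\pi_v=\sum_uw(u,v),\qquad \ell_v=-\ln\pi_v,\qquad h=\cH^1(G)=\sum_v\pi_v\ell_v.$$

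\subsection{Structure entropy and security index}

Let $\cP$ be a partition of $V$ into modules. For $v$ in the module $X$, put $b_v=-\ln\pi(X)$ and $a_v=\ell_v-b_v\ge0$. The \emph{inner entropy} of $\cP$ is $\iota(\cP)=\sum_v\pi_va_v$. Thus $h-\iota(\cP)$ is the entropy of the distribution $(\pi(X))_{X\in\cP}$. A pair is \emph{cut} if its vertices lie in different modules. For a function $c$ on pairs, $c(\cP)$ denotes its sum over the cut pairs.

\begin{definition}[Structure entropy and security index, \cite{LP16,LP18}]
Let
$$\cH^{\cP}(G)=\iota(\cP)+\sum_{(u,v)\ \mathrm{cut}}w(u,v)b_u,\qquad \cH^2(G)=\min_{\cP}\cH^{\cP}(G).$$
The resistance is $\cR(G)=h-\cH^2(G)$, and the security index is $\theta(G)=\cR(G)/h$.
\end{definition}

It follows that
\begin{equation}\label{eq:R}
\cR(G)=\max_{\cP}\sum_{(u,v)\ \mathrm{uncut}}w(u,v)b_u.
\end{equation}
Define a second probability distribution on pairs by
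$$w^*(u,v)=w(u,v)\,\frac{\ell_u+\ell_v}{2h}.$$
For regular graphs $w^*=w$. Since $\cH^{\cP}(G)=\sum_{\rm uncut}w(u,v)a_u+\sum_{\rm cut}w(u,v)\ell_u$, and the last sum is $h\,w^*(\cP)$, we have
\begin{equation}\label{eq:sandwich}
\max\{\iota(\cP),\,h\,w^*(\cP)\}\le\cH^{\cP}(G)\le\iota(\cP)+h\,w^*(\cP).
\end{equation}

If the weight ratio is at most $W$, we write $M=\ln(2m/W)$. In this case
\begin{equation}\label{eq:balanced}
w(u,v)\le e^{-M},\qquad \ell_v\le\ln(2mW),\qquad 2h\ge M.
\end{equation}
The last inequality holds because the entropy of $w$ is at most the sum of the entropies of its marginals.

\subsection{Spectral deficit}

An \emph{edge distribution} is a symmetric probability distribution $c$ on pairs that is positive exactly on the edges. Its Laplacian is the symmetric matrix $\cL_c$ with
$$\langle x,\cL_cx\rangle=\frac12\sum_{u,v}c(u,v)\Big(\frac{x_u}{\sqrt{\pi_u}}-\frac{x_v}{\sqrt{\pi_v}}\Big)^2 .$$
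In particular, $\cL=\cL_w$ is the normalized Laplacian of $G$. A \emph{potential} is a real diagonal matrix $U$ with $\sum_v\pi_vU_v=0$. We write $\lambda_k(A)$ for the $k$-th smallest eigenvalue of $A$, and $\lambda_k=\lambda_k(\cL)$.

\begin{definition}[Spectral deficit]
For $\beta>0$ and an edge distribution $c$, let
$$\Lambda_\beta(c)=\frac1\beta\,\sup_U\Big\{1-\frac1h\ln\sum_{k=1}^ne^{-\beta h\,\lambda_k(\cL_c+U)}\Big\},$$
where $U$ ranges over the potentials. The spectral deficit of $G$ is $\Lambda_\beta(G)=\Lambda_\beta(w^*)$.
\end{definition}

The expression in braces is concave in $U$ (Fact \ref{fact:gibbs}). So the deficit is the value of a convex program in $n$ variables.

\section{The Characterization of Resistor Graphs}\label{sec:main}

\begin{theorem}[Cheeger inequality for the security index]\label{thm:main}
For every connected weighted graph $G$ and every $\beta>0$,
$$\frac{\beta}{1+\beta}\Lambda_\beta(G)\le 1-\theta(G)\le\sqrt{\tfrac83\Lambda_\beta(G)}+\beta\Lambda_\beta(G).$$
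In particular, along any sequence of such graphs, $\theta(G)\to1$ if and only if $\Lambda_1(G)\to0$.
\end{theorem}

We derive it from a statement about arbitrary edge distributions.

\begin{theorem}[Partition theorem]\label{thm:partition}
Let $c$ be an edge distribution, $\beta>0$ and $\Lambda=\Lambda_\beta(c)$. Then $\Lambda\ge0$, and:
\begin{enumerate}
\item[(1)] Every partition satisfies $\Lambda\le c(\cP)+\iota(\cP)/(\beta h)$.
\item[(2)] There is a random partition with $\E\,c(\cP)\le\sqrt{8\Lambda/3}$ and $\E\,\iota(\cP)\le\beta h\Lambda$.
\end{enumerate}
\end{theorem}

For the proof, put $t=\beta h$ and
\begin{equation}\label{eq:F}
F=\inf_U\Big\{\ln\Tr e^{-t\cL_c-U}+\sum_v\pi_vU_v\Big\},
\end{equation}
where $U$ now ranges over all real diagonal matrices. Adding a constant to $U$ does not change the expression. Hence $t\Lambda=h-F$.

\subsection{From vectors to eigenvalues}

Let $S(\rho)=-\Tr\rho\ln\rho$ denote the von Neumann entropy.

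\begin{lemma}\label{lem:vectors}
Let $\psi_v$, $v\in V$, be unit vectors, and let $\rho_{uv}=\sqrt{\pi_u\pi_v}\langle\psi_u,\psi_v\rangle$. Then
$$\Lambda\le\frac12\sum_{u,v}c(u,v)\|\psi_u-\psi_v\|^2+\frac{h-S(\rho)}{t}.$$
\end{lemma}

\begin{proof}
The matrix $\rho$ is positive semidefinite with diagonal $\pi$, and the first term on the right equals $\Tr(\cL_c\rho)$. By Fact \ref{fact:gibbs}, $F\ge S(\rho)-t\Tr(\cL_c\rho)$.
\end{proof}

\subsection{The heat kernel at the optimal potential}

\begin{lemma}[Heat kernel lemma]\label{lem:heat}
There are probability distributions $p_v$ on $V$, one for each $v\in V$, such that:
\begin{enumerate}
\item[(i)] $\frac12\sum_{u,v}c(u,v)\|\sqrt{p_u}-\sqrt{p_v}\|^2\le\Lambda$.
\item[(ii)] If $v$ is drawn from $\pi$ and then $z$ from $p_v$, the mutual information satisfies $I(v;z)\ge F$.
\end{enumerate}
\end{lemma}

\begin{proof}
The infimum in (\ref{eq:F}) is attained. Indeed, if $\min_vU_v=0$, the expression is at least $-t\max_v(\cL_c)_{vv}+\min_v\pi_v\cdot\max_vU_v$. Take a minimizer $U$, shifted so that $A=t\cL_c+U$ satisfies $\Tr e^{-A}=1$. Then $F=\sum_v\pi_vU_v$. Differentiating in $U_v$ shows that $\rho=e^{-A}$ has diagonal $\pi$.

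Let $K_s=e^{-sA}$. The off-diagonal entries of $A$ are negative on the edges of a connected graph and zero elsewhere. So $K_s$ has positive entries for $s>0$. Define
$$p_v(z)=K_{1/2}(v,z)^2/\pi_v .$$
Then $\sqrt{\pi_u\pi_v}\langle\sqrt{p_u},\sqrt{p_v}\rangle=\rho_{uv}$. Hence each $p_v$ is a probability distribution, and the left side of (i) is $\Tr(\cL_c\rho)$. By Fact \ref{fact:gibbs},
$$h\ge S(\rho)=\Tr(A\rho)=t\Tr(\cL_c\rho)+F,$$
which proves (i).

For (ii), define on $0\le s\le1/2$ the function
$$\varphi(s)=\sum_{v,z}K_s(v,z)K_{1-s}(v,z)\ln\frac{K_{1-s}(v,z)}{\sqrt{\pi_v\pi_z}}.$$
We have $\varphi(0)=0$ and $\varphi(1/2)=I(v;z)/2$. It therefore suffices to show that $\varphi'\ge F$.

Fix $z$, and put $x=K_se_z$, $y=K_{1-s}e_z$ and $f_v=y_v/\sqrt{\pi_v}$. Then $x'=-Ax$, $y'=Ay$, and $\sum_vx_vy_v=\pi_z$ is constant. The contribution of $z$ to $\varphi'$ is thus
\begin{align*}
\frac{d}{ds}\sum_vx_vy_v\ln f_v
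&=\sum_vx_v\Big[(Ay)_v+\sum_uA_{vu}y_u\ln\frac{f_v}{f_u}\Big]\\
&=\sum_vx_v\Big[U_vy_v+\frac{t}{\sqrt{\pi_v}}\sum_uc(u,v)\Big(f_v-f_u+f_u\ln\frac{f_u}{f_v}\Big)\Big]\\
&\ge\sum_vU_vx_vy_v,
\end{align*}
where we used $\ln(f_u/f_v)\ge1-f_v/f_u$. Since $\sum_zK_s(v,z)K_{1-s}(v,z)=\pi_v$, summing over $z$ gives $\varphi'\ge\sum_v\pi_vU_v=F$.
\end{proof}

\subsection{Rounding by exponential clocks}

Let $\xi_i$ be independent exponential variables of mean $1$, indexed by a finite set. For a distribution $p$ on this set, let $z(p)$ be the index that minimizes $\xi_i/p_i$. It has distribution $p$.

\begin{lemma}[Coupling lemma]\label{lem:clock}
If $\epsilon=\frac12\|\sqrt p-\sqrt q\|^2$, then $\Pr[z(p)\ne z(q)]\le\sqrt{8\epsilon/3}$.
\end{lemma}

\begin{proof}
Let $\Delta=\frac12\sum_{i,j}|p_iq_j-p_jq_i|$. By Fact \ref{fact:clock} and the Cauchy--Schwarz inequality,
$$\Pr[z(p)=z(q)]\ge\frac{(\sum_i\sqrt{p_iq_i})^2}{\sum_{i,j}\max\{p_iq_j,p_jq_i\}}=\frac{(1-\epsilon)^2}{1+\Delta}.$$
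Put $\mu=(p+q)/2$. Discard the indices with $\mu_i=0$, and order the others by increasing $p_i/\mu_i$. By antisymmetry,
$$\Delta=\sum_{i,j}\sgn(i-j)p_iq_j=\sum_i(p_i-q_i)r_i,\qquad\text{where } r_i=\sum_j\sgn(i-j)\mu_j.$$
Divide $[0,1]$ into consecutive intervals of lengths $\mu_i$. Then $r_i$ is the mean of $2x-1$ on the $i$-th interval, so $\sum_i\mu_ir_i^2\le\int_0^1(2x-1)^2dx=1/3$. Also $(\sqrt{p_i}+\sqrt{q_i})^2\le4\mu_i$, so $\sum_i(p_i-q_i)^2/\mu_i\le8\epsilon$. Hence $\Delta\le s:=\sqrt{8\epsilon/3}$. Since $(1-\epsilon)^2\ge1-s^2$, the probability of agreement is at least $1-s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:partition}]
Lemma \ref{lem:heat}(i) gives $\Lambda\ge0$. For (1), apply Lemma \ref{lem:vectors} with $\psi_v=e_X$ for $v\in X$, where the $e_X$ are orthonormal. The nonzero eigenvalues of $\rho$ are the numbers $\pi(X)$, so $h-S(\rho)=\iota(\cP)$.

For (2), use the same clocks $\xi$ for all the distributions of Lemma \ref{lem:heat}, and partition $V$ according to the value of $z(p_v)$. Lemma \ref{lem:clock}, the concavity of the square root and Lemma \ref{lem:heat}(i) give $\E\,c(\cP)\le\sqrt{8\Lambda/3}$. Now draw $v$ from $\pi$ independently of $\xi$, and let $z=z(p_v)$. Since $z$ is a function of $v$ and $\xi$,
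$$h-\E\,\iota(\cP)=H(z\mid\xi)=I(v;z\mid\xi)=I(v;z,\xi)\ge I(v;z)\ge F=h-\beta h\Lambda.$$
The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $c=w^*$. For an optimal partition, (\ref{eq:sandwich}) shows that $w^*(\cP)$ and $\iota(\cP)/h$ are both at most $1-\theta(G)$. So Theorem \ref{thm:partition}(1) gives the lower bound. For the upper bound, take expectations in (\ref{eq:sandwich}) over the partition of Theorem \ref{thm:partition}(2).
\end{proof}

\subsection{Graphs with bounded weight ratio}

For the graphs considered in \cite{LP18}, the criterion can be stated with the ordinary Laplacian and with single eigenvalues. Let
$$\Gamma(G)=\sup_U\min_{1\le k\le n}\Big\{\lambda_k(\cL+U)+1-\frac{\ln k}{h}\Big\},$$
where $U$ ranges over the potentials.

\begin{theorem}[Algebraic characterization theorem]\label{thm:char}
For connected graphs with weight ratio at most a constant $W$, as $n\to\infty$,
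$$\tfrac13\Gamma(G)-o(1)\le1-\theta(G)\le2\sqrt{\tfrac83\Gamma(G)}+\Gamma(G)+o(1).$$
Hence $\theta(G)=1-o(1)$ if and only if $\Gamma(G)=o(1)$.
\end{theorem}

\begin{proof}
For $x_1\ge\dots\ge x_n>0$ we have $\max_kkx_k\le\sum_kx_k\le(1+\ln n)\max_kkx_k$. By (\ref{eq:balanced}), $h=\Omega(\ln n)$. Therefore $\Lambda_1(w)\le\Gamma(G)\le\Lambda_1(w)+o(1)$.

By (\ref{eq:balanced}), every partition satisfies $w^*(\cP)\le2w(\cP)+o(1)$. In the other direction, the log-sum inequality gives
$$2h\,w^*(\cP)-M\,w(\cP)\ge\sum_{\rm cut}w(u,v)\ln\frac{w(u,v)}{\pi_u\pi_v}\ge w(\cP)\ln w(\cP)\ge-1.$$
As $h\le M+O(1)$, we get $w(\cP)\le2w^*(\cP)+o(1)$. Now apply (\ref{eq:sandwich}) and Theorem \ref{thm:partition} with $c=w$ and $\beta=1$.
\end{proof}

\section{Optimality of the Constant}\label{sec:sharp}

\begin{theorem}[Optimality theorem]\label{thm:sharp}
For all $\beta>0$ and $0<\epsilon<1$, there are arbitrarily large connected weighted graphs $G$ with
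$$0<\Lambda_\beta(G)\le\epsilon\qquad\text{and}\qquad1-\theta(G)\ge\sqrt{(\tfrac83-\epsilon)\Lambda_\beta(G)}.$$
The number of neighbors of a vertex and the weight ratio are bounded in terms of $\epsilon$.
\end{theorem}

We construct a weighted grid on which a certain labeling problem is expensive. We then glue copies of the grid along the cosets of a group, so that every good partition has to solve the labeling problem in most copies.

\subsection{The grid}

Fix integers $L>5$, $d\ge3$ and $s\ge1$, and put $N=2s+1$. Represent the circle $\mathbb T=\mathbb R/2L\mathbb Z$ by $[-L,L]$. Let $\sigma_1$ be the probability density on $\mathbb T$ proportional to $e^{-|x|}$, and put
$$\sigma(y)=\prod_{j=1}^d\sigma_1(y_j),\qquad\kappa=\int_{-4}^4\sigma_1<1,\qquad O=\{y\in\mathbb T^d:\max_j|y_j|>2\}.$$
For $y\in O$, the set $J(y)=\{j:|y_j|\le1\}$ is a proper subset of $[d]$. Let $\delta$ be uniform on $\{-s,\dots,s\}^d$. Then
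\begin{equation}\label{eq:gini}
\gamma:=\tfrac12\E|\delta_1+\delta_2|=\frac{N^2-1}{6N},\qquad\E\delta_1^2=\frac{N^2-1}{12}.
\end{equation}

Let $1/\tau$ be a large integer, and let $Y=O\cap(\tau\mathbb Z)^d$. For distinct $y,y'\in Y$ with $y'-y\in\tau\{-s,\dots,s\}^d$, put
$$\omega(y,y')=\tau^dN^{-d}\,\frac{\sigma(y)+\sigma(y')}{2},$$
and put $\omega=0$ on all other pairs. This weighted graph is connected. As $\tau\to0$, its total weight $Z_\tau=\sum\omega(y,y')$ tends to $Z=(1-N^{-d})\int_O\sigma\in(0,1]$.

For a labeling $\phi:Y\to[d]$, let
$$\mathrm{cut}(\phi)=\sum_{\phi(y)\ne\phi(y')}\omega(y,y'),\qquad\mathrm{bad}(\phi)=\sum_{y:\ \phi(y)\in J(y)}\tau^d\sigma(y).$$

\begin{lemma}[Labeling lemma]\label{lem:label}
$$\liminf_{\tau\to0}\ \min_\phi\Big\{\frac{\mathrm{cut}(\phi)}{\gamma\tau}+2\,\mathrm{bad}(\phi)\Big\}\ge1-2\kappa^d.$$
\end{lemma}

The proof is in Appendix B.

\subsection{The group}

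We use a group of elementary matrices of the kind employed by Kaufman and Oppenheim \cite{KO}. Let $q$ be an odd prime and $r\ge2$. Over $\F_q[T]/(T^r)$, consider the $d\times d$ matrices
$$g_j(\alpha)=I+\alpha TE_{j,j+1}\qquad(\alpha\in\F_q),$$
where the $E_{i,j}$ are matrix units and indices are taken modulo $d$. For each $j$ these matrices form a group $\Omega_j$ of order $q$. Let $\Omega_J$ be the group generated by the $\Omega_j$ with $j\in J$, and let $\Omega=\Omega_{[d]}$.

\begin{lemma}\label{lem:group}
\begin{enumerate}
\item[(1)] We have $2^{r-1}\le|\Omega|\le q^{d^2r}$, and $|\Omega_J|\le q^{d^3}$ for $J\ne[d]$.
\item[(2)] If $S\subseteq\Omega$ and $|S|<2^{r-1}$, there is a map $j_S:S\to[d]$ such that each coset $g\Omega_j$ contains at most two elements with $j_S=j$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $J\ne[d]$, every product of $d$ matrices $E_{j,j+1}$ with $j\in J$ vanishes. So the elements of $\Omega_J$ have entries of degree less than $d$. Both upper bounds follow by counting matrices.

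We claim that for $l<r$ and nonzero $\alpha_1,\dots,\alpha_l$, the product $g_1(\alpha_1)\cdots g_l(\alpha_l)$ determines all the $\alpha_i$. This is clear for $l=1$. For $l\ge2$, the coefficients of $T^l$ and $T^{l-1}$ are
$$\alpha_1\cdots\alpha_lE_{1,l+1}\qquad\text{and}\qquad\alpha_1\cdots\alpha_{l-1}E_{1,l}+\alpha_2\cdots\alpha_lE_{2,l+1}.$$
They determine $\alpha_1$. Cancel the first factor, shift the indices, and use induction. In particular $|\Omega|\ge2^{r-1}$.

Suppose that $S\ne\emptyset$, and that every coset $g\Omega_j$ meeting $S$ contains at least three elements of $S$. Starting at a point of $S$, we can multiply on the right by $g_1(\alpha_1),g_2(\alpha_2),\dots$ and stay in $S$, with at least two nonzero choices at each step. By the claim, $|S|\ge2^{r-1}$.

Hence every smaller nonempty set meets some coset $g\Omega_j$ in one or two points. Give these points the value $j$, delete them and repeat. No coset is used twice, which proves (2).
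\end{proof}

\subsection{The graph}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The vertices of $G$ are the pairs $(y,g\Omega_{J(y)})$ with $y\in Y$ and $g\in\Omega$. Each $g$ defines a copy $y\mapsto(y,g\Omega_{J(y)})$ of the grid, and we add up the weights $\omega$ of all the copies. The copies $g$ and $gg_j(\alpha)$ share a vertex, so $G$ is connected.

We first let $r\to\infty$ with the other parameters fixed. Each vertex lies in at most $q^{d^3}$ copies. So the number of neighbors and the weight ratio are bounded, and $\pi_v=\Theta(1/|\Omega|)$. Consequently $h=\ln|\Omega|+O(1)$, and $w^*=(1+o(1))w$ uniformly.

\medskip\noindent\emph{An upper bound on the deficit.}
Let $f(x)=\max\{0,e^{|x|/2}-e^{1/2}\}$. For $y\in O$, let $\psi(y)$ be the unit vector in the direction of $(f(y_1),\dots,f(y_d))$. To the vertex $v=(y,g\Omega_{J(y)})$ assign the unit vector
$$\psi_v=\sum_j\psi(y)_j\,e_{j,\,g\Omega_{[d]\setminus\{j\}}},$$
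where the vectors $e$ are orthonormal. This is well defined, because $\psi(y)_j=0$ for $j\in J(y)$. Each basis vector occurs in $O(1)$ of the $\psi_v$. So the matrix $\rho$ of Lemma \ref{lem:vectors} has row sums $O(1/|\Omega|)$, and $S(\rho)\ge-\ln\|\rho\|\ge h-O(1)$. The map $\psi$ is Lipschitz and piecewise smooth. Hence, as $\tau\to0$,
\begin{equation}\label{eq:upper}
\limsup_{r\to\infty}\Lambda_\beta(G)\le\frac1{2Z_\tau}\sum\omega(y,y')\|\psi(y)-\psi(y')\|^2=\frac{\tau^2\,\E\delta_1^2}{2Z}\,(D+o(1)),
\end{equation}
where
$$D=\int_O\sigma\sum_j\|\partial_j\psi\|^2\le\int_O\sigma\,\frac{\sum_jf'(y_j)^2}{\sum_jf(y_j)^2}.$$
For fixed $L$, the last quotient is $O(d)$ on $O$. Applying Hoeffding's inequality to its numerator and denominator gives
\begin{equation}\label{eq:D}
\limsup_{d\to\infty}D\le\frac{\int\sigma_1f'^2}{\int\sigma_1f^2}=\frac{(L-1)/4}{\int_1^L(1-e^{(1-x)/2})^2dx}\le\frac{L-1}{4(L-5)}.
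\end{equation}

\medskip\noindent\emph{A lower bound on $\eta=1-\theta(G)$.}
Let $\cP$ be an optimal partition. By (\ref{eq:sandwich}), $w(\cP)\le(1+o(1))\eta$ and $\iota(\cP)\le\eta h$. For a module $X$, let $S_X$ be the set of all $g$ whose copy meets $X$. Call $X$ \emph{large} if $|S_X|\ge2^{r-1}$. A large module has at least $2^{r-1}q^{-d^3}$ vertices, so its vertices have $a_v\ge r\ln2-O(1)$. Thus the union $B$ of the large modules satisfies $\pi(B)\le(d^2\log_2q+o(1))\eta$.

For each $g$ we define a labeling $\phi_g$. Let $X$ be the module containing $(y,g\Omega_{J(y)})$. Put $\phi_g(y)=1$ if $X$ is large, and $\phi_g(y)=j_{S_X}(g)$ otherwise. Points with different labels lie in different modules. So for uniform $g$,
$$\E\,\mathrm{cut}(\phi_g)\le Z_\tau w(\cP).$$
Fix $y$ and $j\in J(y)$. The $q$ elements $g$ of a coset of $\Omega_j$ all give the same vertex over $y$. If this vertex is outside $B$, at most two of them have $\phi_g(y)=j$. Also $\tau^d\sigma(y)\le2N^d\sum_{y'}\omega(y,y')$. Therefore
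$$\E\,\mathrm{bad}(\phi_g)\le\frac{2d}q\sum_y\tau^d\sigma(y)+2N^dZ_\tau\pi(B).$$
Lemma \ref{lem:label} now gives, as $\tau\to0$,
\begin{equation}\label{eq:lower}
\Big(\frac{Z_\tau}{\gamma\tau}+O(1)\Big)\liminf_{r\to\infty}\eta\ge1-2\kappa^d-\frac{4d}q-o(1).
\end{equation}

Suppose that $1-2\kappa^d-4d/q>0$. Then $\eta>0$ for small $\tau$ and large $r$, so $\Lambda_\beta(G)>0$ by Theorem \ref{thm:main}. From (\ref{eq:gini}), (\ref{eq:upper}), (\ref{eq:lower}) and $Z\le1$ we obtain
$$\liminf_{\tau\to0}\ \liminf_{r\to\infty}\frac{\eta^2}{\Lambda_\beta(G)}\ge\frac{2(N^2-1)}{3N^2D}\Big(1-2\kappa^d-\frac{4d}q\Big)^2.$$
Choose $L$ and $s$ large, then $d$ large, and then $q$ large. By (\ref{eq:D}), the right side exceeds $8/3-\epsilon$. Finally fix a small $\tau$. By (\ref{eq:upper}), $\Lambda_\beta(G)\le\epsilon$ for all large $r$, and the theorem follows.
\end{proof}

\section{Cospectral Graphs with Opposite Security}\label{sec:cospectral}

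\begin{theorem}[Cospectral graph theorem]\label{thm:cospectral}
There are connected simple graphs $G_q$ and $G'_q$, indexed by the primes $q\ge5$, such that:
\begin{enumerate}
\item[(1)] They have the same degree sequence, and the same adjacency, Laplacian and normalized Laplacian spectra.
\item[(2)] As $q\to\infty$, $\theta(G_q)\to1$ and $\theta(G'_q)\to0$.
\end{enumerate}
\end{theorem}

The construction applies the idea of Sunada \cite{Sunada} to graphs of Wenger's type \cite{Wenger}.

\begin{proof}
Let $d=\lfloor\sqrt q\rfloor$. For $a\in\F_q^d$, let $f_a(y)=\sum_{i=1}^da_iy^i$, and let $M_a$ be the $q\times q$ matrix with entries $\zeta^{xf_a(y)}$, where $\zeta$ is a primitive $q$-th root of unity. The $(y,y')$ entry of $M_a^*M_a$ is $q$ if $f_a(y)=f_a(y')$, and is $0$ otherwise. Hence $\|M_a\|\le\sqrt{qd}$ for $a\ne0$.

Let $Q$ be the bipartite graph on two copies of $\F_q\times\F_q^d$ in which $(x,z)$ is joined to $(y,z')$ if $z'-z=x(y,y^2,\dots,y^d)$. By the Fourier transform in $z$, its biadjacency matrix is unitarily equivalent to $\bigoplus_aM_a$. So $Q$ is $q$-regular, and its second largest adjacency eigenvalue is at most $\sqrt{qd}$. Similarly, let $Q_a$ be the bipartite graph on two copies of $\F_q^2$ defined by $z'-z=xf_a(y)$. It corresponds to $\bigoplus_{\alpha\in\F_q}M_{\alpha a}$.

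There are $T=(q^d-1)/(q-1)$ lines through the origin of $\F_q^d$. Let $H$ be the disjoint union of the $Q_a$, with one nonzero $a$ from each line. Let $H'$ be the disjoint union of $Q$ and $T-1$ copies of $K_{q,q}$. Both graphs are $q$-regular on $n_0=2q^2T$ vertices. In both, the block $M_0$ occurs $T$ times and every other $M_a$ occurs once. Thus they are cospectral. Since they are regular, their adjacency matrices are conjugate by an orthogonal matrix that fixes the all-ones vector.

Obtain $G_q$ from $H$, and $G'_q$ from $H'$, by adding a vertex adjacent to all others. Extend the orthogonal matrix by fixing the new vertex. It conjugates the new adjacency matrices and commutes with the degree matrix. This proves (1).

In both graphs $h=(1+o(1))\ln n_0$ and $\ell_v\le(1+o(1))h$, and $\ln n_0\ge d\ln q$. Partition $G_q$ into the $Q_a$ and the new vertex. This gives $\cH^2(G_q)\le\ln(2q^2)+O(h/q)=o(h)$.

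In $G'_q$, the edges outside $Q$ have $w$-measure $O(1/q)$, and $\pi(Q)\ge1/2$. Consider any partition, and let the module $X$ contain a fraction $x_X$ of the vertices of $Q$. Then $\pi(X)\ge x_X/2$. By the eigenvalue bound, $X$ contains at most a fraction $x_X^2+\sqrt{d/q}\,x_X$ of the edges of $Q$. So the sum in (\ref{eq:R}) is at most
$$\sum_Xx_X^2\ln\frac2{x_X}+O\Big(h\sqrt{d/q}+h/q\Big).$$
The first term is at most $1$, since $x\ln(2/x)\le1$ and $\sum_Xx_X=1$. Hence $\cR(G_q')=o(h)$.
\end{proof}

\section{Optimal Eigenvalue Bounds for Resistor Graphs}\label{sec:eigen}

By Theorem \ref{thm:cospectral}, the unperturbed spectrum does not determine security. We now find how many small eigenvalues security forces.

\begin{theorem}[Eigenvalue theorem]\label{thm:eigen}
Let $G$ be connected with weight ratio at most $W$, and let $\theta(G)\ge1-\eta$, where $0\le\eta<1$. Then $\lambda_k\le\eta+4/h$ for some
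$$k\ge\frac{(2m/W)^{(1-\eta)/(1+\eta)}}{e^{10}\,(1+\ln(2mW))^3}.$$
\end{theorem}

Compared with \cite[Theorem 9.2]{LP18}, this halves the eigenvalue bound and raises the exponent from at most $1-3\eta$ to at least $1-2\eta$.

\begin{proof}
Put $B=1+\ln(2mW)$ and $\eta'=\eta+2/h$. If $M\le0$ or $\eta'\ge1$, then $k=1$ works by (\ref{eq:balanced}). So assume that $M>0$ and $\eta'<1$, and take an optimal partition. For a module $X$, put
$$p_X=\pi(X),\qquad b_X=-\ln p_X,\qquad s_X=\sum_{u,v\in X}w(u,v),\qquad\iota_X=\sum_{v\in X}\pi_va_v.$$
By (\ref{eq:balanced}) and the log-sum inequality,
\begin{equation}\label{eq:module}
2\iota_X-s_X(M-b_X)\ge\sum_{u,v\in X}w(u,v)\ln\frac{w(u,v)p_X}{\pi_u\pi_v}\ge s_X\ln\frac{s_X}{p_X}\ge-\frac{p_X}e.
\end{equation}

Group the modules into at most $B$ classes according to $i=\lfloor b_X\rfloor$. Let $R_i$ and $h_i$ be the sums of $s_Xb_X$ and of $\iota_X+p_Xb_X$ over class $i$. Then $\sum_iR_i\ge(1-\eta)h$ and $\sum_ih_i=h$. Class $0$ and the classes with $R_i<1/B$ together contribute at most $2$ to $\sum_iR_i$. So there is a class $i\ge1$ with
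$$R_i\ge1/B\qquad\text{and}\qquad r:=R_i/h_i\ge1-\eta'.$$
From now on all sums run over this class.

We have $\sum s_X\ge R_i/(i+1)$, $\sum\iota_X\le h_i-R_i$ and $\sum p_X/e\le h_i/(ei)\le h_i/(i+1)$. Summing (\ref{eq:module}) and dividing by $h_i$ gives $(Mr-1)/(i+1)\le2-r$. Since $r\le1$ and $M\le2h$,
\begin{equation}\label{eq:scale}
i\ge\frac{Mr}{2-r}-2\ge M\frac{1-\eta'}{1+\eta'}-2\ge M\frac{1-\eta}{1+\eta}-10.
\end{equation}

The vectors $x_X=\sqrt{\pi/p_X}\,\mathbf 1_X$ are orthonormal, and $\langle x_X,\cL x_X\rangle=1-s_X/p_X$. Let
$$\rho=\frac{\sum p_Xb_X\,x_Xx_X^{\top}}{\sum p_Xb_X}.$$
Then $\Tr\rho=1$, $\|\rho\|\le B^2e^{-i}$ and $\Tr(\cL\rho)\le1-r\le\eta'$. Put $k=\lceil e^i/B^3\rceil$. Since $1\le n\|\rho\|$, we have $k\le n$. The first $k-1$ eigenvectors of $\cL$ carry at most $1/B$ of the trace of $\rho$. Therefore
$$\eta'\ge(1-1/B)\lambda_k\ge\lambda_k-2/B.$$
As $B\ge h$, the theorem follows from (\ref{eq:scale}).
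\end{proof}

\begin{theorem}[Optimality of the eigenvalue theorem]\label{thm:eigensharp}
Fix $0<\eta<1$. Each of the following properties holds for some sequence of connected simple graphs with $m\to\infty$ and $\theta(G)\ge1-\eta-o(1)$:
\begin{enumerate}
\item[(1)] $\lambda_k\ge1-o(1)$ for some $k=O(m^{(1-\eta)/(1+\eta)})$.
\item[(2)] $\lambda_2\ge\eta-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), take $t$ cliques of size $s=\lceil t^{\eta/(1-\eta)}\rceil$, and join them in a path by single edges. The partition into cliques gives $\theta(G)\ge1-\eta-o(1)$. Also $m=\Theta(ts^2)=\Theta(t^{(1+\eta)/(1-\eta)})$. The functions with sum zero on every clique form a space of codimension $t$, on which the Rayleigh quotient is at least $s/(s+1)$. So $\lambda_{t+1}\ge s/(s+1)$.

For (2), divide each side of the graph $Q$ of Section \ref{sec:cospectral} into blocks of $q^2$ vertices. Add a $D$-regular graph on each block, where $D=q(1-\eta)/\eta+O(1)$ is even. The partition into blocks gives $\cH^2(G)\le\ln q^2+hq/(q+D)=(\eta+o(1))h$. The edges of $Q$ alone give $\lambda_2\ge(q-\sqrt{qd})/(q+D)=\eta-o(1)$.
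\end{proof}

\section{Conclusions and Discussion}\label{sec:con}

We showed that a graph has security index near $1$ exactly when its supply of small eigenvalues survives every potential of mean zero. The spectrum without potentials does not decide this, even together with the degree sequence. It gives a necessary condition, whose optimal form we determined for bounded weight ratio. For the high-security range, these results answer the question of Li and Pan on the relation between eigenvalues and security.

Two questions remain. The upper bound of Theorem \ref{thm:main} is informative only when the deficit is small, so it does not characterize the graphs with $\theta(G)=o(1)$. Also, the extremal graphs of Theorem \ref{thm:sharp} are weighted, and we have not determined the best constant for simple graphs.

\section*{Appendix A: Matrix, Probabilistic and Analytic Tools}

\begin{fact}[see \cite{Carlen}]\label{fact:gibbs}
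For every real symmetric matrix $A$,
$$\ln\Tr e^{-A}=\max_\rho\{S(\rho)-\Tr(A\rho)\},$$
where $\rho$ ranges over the positive semidefinite matrices of trace $1$. In particular, the left side is convex in $A$. Moreover, $S(\rho)$ is at most the Shannon entropy of the diagonal of $\rho$.
\end{fact}

\begin{fact}[{\cite[Theorem II.1]{MJ}}]\label{fact:clock}
The exponential clock coupling satisfies
$$\Pr[z(p)=z(q)]=\sum_{i:\ p_iq_i>0}\frac{p_iq_i}{\sum_j\max\{p_iq_j,p_jq_i\}}.$$
\end{fact}

\begin{fact}[{\cite[Theorem 3.23 and Section 4.4]{AFP}}]\label{fact:bv}
Let $O$ be an open subset of $\mathbb R^d$. A sequence of maps $O\to\{e_1,\dots,e_d\}$ with locally uniformly bounded variation has a subsequence converging in $L^1_{\rm loc}$ to a map $P:O\to\{e_1,\dots,e_d\}$ of locally bounded variation. The derivative of $P$ is $(P^+-P^-)\otimes\nu$ times the surface measure on its jump set $\Sigma$. Here $\nu$ is a unit normal to $\Sigma$, and $P^+\ne P^-$ are the values on the two sides.
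\end{fact}

The last fact is local, so it also holds on a flat torus.

\section*{Appendix B: Proof of Lemma \ref{lem:label}}

We pass to a continuous partition and use a paired calibration, in the sense of Lawlor and Morgan \cite{LM}.

\begin{proof}
We may assume that the lower limit is finite. Choose a sequence $\tau\to0$ and labelings $\phi_\tau$ that attain it. Let $P^\tau$ equal $e_{\phi_\tau(y)}$ on the cube $y+[0,\tau)^d$, for each $y\in Y$. These cubes eventually cover any compact subset of $O$. Adjacent cubes are joined by an edge of weight $\Theta(\tau^d)$, and $\mathrm{cut}(\phi_\tau)=O(\tau)$. So the $P^\tau$ have locally uniformly bounded variation. By Fact \ref{fact:bv}, we may assume that $P^\tau\to P$ in $L^1_{\rm loc}(O)$.

For each value of $\delta$, the quotients $(P^\tau(\cdot+\tau\delta)-P^\tau)/\tau$ converge as distributions to the directional derivative $D_\delta P$. The density $\sigma$ is continuous and positive. Lower semicontinuity of the weighted total variation therefore gives
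\begin{equation}\label{eq:lsc}
\liminf\frac{\mathrm{cut}(\phi_\tau)}\tau\ge\frac12\,\E\sum_j\int_O\sigma\,d|D_\delta P_j|=\int_\Sigma\sigma\,\E|\langle\nu,\delta\rangle|.
\end{equation}
Also
\begin{equation}\label{eq:bad}
\liminf\mathrm{bad}(\phi_\tau)\ge b:=\sum_j\int_O\sigma P_j\mathbf 1_{|y_j|\le1}.
\end{equation}
For $i\ne j$ we have
\begin{equation}\label{eq:pair}
\E|\langle\nu,\delta\rangle|\ge\gamma(|\nu_i|+|\nu_j|).
\end{equation}
Indeed, by symmetry we may assume that $\nu_i,\nu_j\ge0$, and then $\E[\langle\nu,\delta\rangle\sgn(\delta_i+\delta_j)]=\gamma(\nu_i+\nu_j)$.

Let $\chi$ be the continuous function on $\mathbb T$ that equals $\sgn(x)(\sigma_1(x)-\sigma_1(L))$ for $|x|\ge1$ and is linear on $[-1,1]$. Then $|\chi|\le\sigma_1$. Moreover, $-\chi'=\sigma_1$ for $|x|>1$, and $-\chi'\ge-\sigma_1$ for $|x|<1$. Write $\|y\|=\max_j|y_j|$, and put
$$\Phi_j(y)=\min\{1,\max\{0,\|y\|-3\}\}\cdot\chi(y_j)\prod_{i\ne j}\sigma_1(y_i).$$
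Each $\Phi_j$ is Lipschitz with compact support in $O$, and $|\Phi_j|\le\sigma$. Almost everywhere,
$$-\partial_j\Phi_j\ge\sigma\big(\mathbf 1_{\|y\|>4}-\mathbf 1_{\|y\|\le4}-2\cdot\mathbf 1_{|y_j|\le1}\big).$$
Multiply by $P_j$, sum over $j$ and integrate by parts. Writing $P^+=e_i$ and $P^-=e_j$ at each point of $\Sigma$, we get
$$1-2\kappa^d-2b\le-\sum_l\int_OP_l\,\partial_l\Phi_l=\int_\Sigma(\Phi_i\nu_i-\Phi_j\nu_j)\le\int_\Sigma\sigma(|\nu_i|+|\nu_j|).$$
Together with (\ref{eq:lsc}), (\ref{eq:bad}) and (\ref{eq:pair}), this proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{AS} O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.

\bibitem{ABS} S. Arora, B. Barak and D. Steurer. Subexponential algorithms for Unique Games and related problems. \emph{FOCS}, 2010.

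\bibitem{BHHRRS} B. Barak, M. Hardt, I. Haviv, A. Rao, O. Regev and D. Steurer. Rounding parallel repetitions of unique games. \emph{FOCS}, 2008.

\bibitem{Carlen} E. Carlen. Trace inequalities and quantum entropy: an introductory course. \emph{Contemp. Math.} 529, 2010.

\bibitem{HRT} T. Hutchcroft, O. Rospuskova and O. Tamuz. Local coordination and the geometry of social networks. arXiv:2602.12571.

\bibitem{KO} T. Kaufman and I. Oppenheim. Construction of new local spectral high dimensional expanders. \emph{STOC}, 2018.

\bibitem{LM} G. Lawlor and F. Morgan. Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms. \emph{Pacific J. Math.} 166, 1994.

\bibitem{LGT} J. R. Lee, S. Oveis Gharan and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. \emph{J. ACM} 61, 2014.

\bibitem{LHLP} A. Li, Q. Hu, J. Liu and Y. Pan. Resistance and security index of networks: structural information perspective of network security. \emph{Sci. Rep.} 6, 2016.

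\bibitem{LP16} A. Li and Y. Pan. Structural information and dynamical complexity of networks. \emph{IEEE Trans. Inform. Theory} 62, 2016.

\bibitem{LP18} A. Li and Y. Pan. Structure entropy and resistor graphs. arXiv preprint, January 2018.

\bibitem{Li26} Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369.

\bibitem{Mermin} N. D. Mermin. Thermal properties of the inhomogeneous electron gas. \emph{Phys. Rev.} 137, 1965.

\bibitem{MJ} R. Moulton and Y. Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. arXiv:1809.04052.

\bibitem{OW} R. O'Donnell and D. Witmer. Markov chain methods for small-set expansion. arXiv:1204.4688.

\bibitem{Sunada} T. Sunada. Riemannian coverings and isospectral manifolds. \emph{Ann. of Math.} 121, 1985.

\bibitem{Wenger} R. Wenger. Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. \emph{J. Combin. Theory Ser. B} 52, 1991.

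\end{thebibliography}

\end{document}
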